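# Public versus secret sampling for private U-statistics: average degree versus maximum degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study private estimation of the mean of a $[0,1]$-valued kernel of fixed degree $k\ge2$, when $n$ parties hold i.i.d. records and the data is accessed only through $m\ge n$ kernel evaluations. The federated protocol of Sinh and Ramon evaluates the kernel on a public, balanced hypergraph and pays a squared error of order $1/(n\epsilon)^2$ for privacy.

We determine how far this can be improved, given bounds $\xi_j$ on the sup norms of the Hoeffding projections (with $\xi_k=1$). Let $1/n\le\epsilon\le1$, $0\le\delta\le\epsilon/\sqrt n$ and $N=\min\{n,n^2\epsilon^2\}$. Up to factors polylogarithmic in $n$, the minimax mean squared error under $(\epsilon,\delta)$-differential privacy is

$$\frac1m+\frac1{ND}+\sum_{j=1}^k\frac{\xi_j^2}{N^j}.$$

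If the hypergraph is public, $D$ is the *average* degree $km/n$. If it is secret, $D\ge km/n$ is the *maximum* degree allowed. Balanced sampling is thus optimal among public designs, but can be polynomially suboptimal among secret ones.

The lower bounds allow adaptively chosen hypergraphs. The general upper bound takes exponential time. For $k=2$, and for kernels with any given order of degeneracy, we attain the rate in polynomial time.

## 1 Introduction

A U-statistic averages a symmetric kernel over all $k$-subsets of a sample [1]. Its accuracy is governed by the Hoeffding projections of the kernel. The variance is typically of order $1/n$, but falls to order $1/n^d$ when the first $d-1$ projections vanish. Such degenerate and nearly degenerate kernels arise in goodness-of-fit and independence testing, and in estimating collision probabilities.

In a federated setting, each kernel value requires a secure computation among $k$ parties. One therefore evaluates the kernel only on the $m$ edges of a hypergraph, called the *design*. Sinh and Ramon [2] draw the design from a common seed, sum the kernel values securely, and add noise proportional to the maximum degree. To keep the noise small, they make the design as regular as possible. The Mean Squared Error (MSE) due to Differential Privacy (DP) is then of order $1/(n\epsilon)^2$, whatever the value of $m$.

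In this paper, we ask how much of this error is necessary, and whether a balanced design is the right one. When the low-order projections are small, a large degree helps. A party that takes part in $D$ evaluations can be checked against the others to precision $1/\sqrt D$, and its influence can be limited accordingly. With a public design, the relevant $D$ turns out to be the average degree. With a secret design, it is the maximum degree.

### 1.1 Related works

Bell et al. [3] and Ghazi et al. [4] study degree-2 U-statistics under local DP. Bell et al. also give a protocol based on two-party computation over $D$ random matchings, with a privacy error of order $D/(n\epsilon^2)$. Sinh and Ramon [2] treat every degree and add a single shared noise term. For fixed $k$, their MSE is $O(1/n+1/m+1/(n\epsilon)^2)$.

The closest work is that of Chaudhuri et al. [5], in the central model. They reweight the data using local Hájek projections. For bounded degenerate kernels, their squared privacy error is $\tilde O(1/(n^3\epsilon^2)+1/(n\epsilon)^4)$, and their subsampled estimator uses at least of order $n^2$ evaluations. They prove near-optimality in the non-degenerate case and give evidence for it in the degenerate case. Similar rates are known for node-private edge density estimation in fully observed graphs [6, 7, 8]. These bounds do not cover sparse designs and do not improve with higher-order degeneracy.

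The term $1/(Dn^2\epsilon^2)$ is familiar from user-level DP with $D$ independent samples per user [9]. In our setting, evaluations are shared between parties, and the protocol chooses them, possibly in secret.

Our proofs use several existing ideas:

- Our first protocol is a variant of the deletion-based mechanisms of [10, 11].
- Our second combines Lipschitz extensions [12] with a relaxed distance to well-behaved inputs, as in [8, 13]. Our relaxation is a linear program in the style of Sherali and Adams [14]. Its design is an orthogonal array, a choice studied without privacy in [15].
- Our main lower bound is a polynomial form of the mixture-matching arguments used for mean-shift contamination, as in [16].

### 1.2 Contributions

All results concern bounded kernels of fixed degree, and protocols that see the data only through kernel values.

- We prove lower bounds for public and for secret designs, allowing adaptivity and approximate DP (Theorem 4.3).
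- We match both under pure DP, up to polylogarithmic factors, for all bounds on the Hoeffding projections (Theorem 4.4). This protocol does not need to know the bounds, but it is not efficient.
- We give a polynomial-time protocol made of computations within blocks of parties and $O(\log n)$ noisy secure sums. It attains the optimal rate for $k=2$ and for every order of degeneracy.

Section 2 fixes the model, Section 3 describes the protocols, and Section 4 states the results. Section 5 compares them with earlier bounds. The proofs are in the appendices.

## 2 Background

**Notations.** We write $C^n_k$ for the family of $k$-subsets of $[n]$. The degree $k\ge2$ is fixed and divides $n$. The constants $c$ and $C$, and those in $O(\cdot)$, depend only on $k$. A tilde, as in $\tilde O$, hides a factor $(\log n)^{O(k)}$. Throughout,

$$N=\min\{n,n^2\epsilon^2\},\qquad L=\lceil4k\log_2n\rceil,\qquad \Gamma=2L^2/\epsilon .$$

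**U-statistics.** An *instance* is a symmetric kernel $f:\mathbb X^k\to[0,1]$ together with a distribution $P$ on $\mathbb X$. The records $x_1,\dots,x_n$ are i.i.d. from $P$, and the target is $U_f=\mathbb Ef(x_1,\dots,x_k)$. For a multiset $E$ of edges, $U_{f,E}$ is the average of $f(x_e)$ over $e\in E$.

The Hoeffding decomposition is

$$f(x_e)=U_f+\sum_{\emptyset\ne T\subseteq e}h_{|T|}(x_T).$$

Each projection $h_j$ is *canonical*, meaning that it integrates to zero in each argument. It also satisfies $|h_j|\le2^k$.

**Definition 2.1 (Profile).** A profile is a vector $\xi\in[0,1]^k$ with $\xi_k=1$. The class $\mathcal K(\xi)$ consists of the instances with $|h_j|\le2^k\xi_j$ almost surely for all $j$.

The profile $(1,\dots,1)$ admits every instance. *Degeneracy of order $d$* is the profile with $\xi_j=0$ for $j<d$ and $\xi_j=1$ for $j\ge d$. The duplicate pair kernel $\mathbb I[x=y]$ used in [2] is an intermediate example, for which one can take $\xi_1=\max_xP(x)$.

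**Tables.** The *table* of a dataset is $A=(f(x_e))_{e\in C^n_k}$. Two tables in $[0,1]^{C^n_k}$ are *adjacent* if, for some party $i$, they agree on all edges avoiding $i$.

Replacing one record gives an adjacent table. Conversely, any two adjacent tables arise in this way from a kernel on $n+1$ points. Hence DP on tables is equivalent to DP on datasets for every kernel.

**Differential Privacy.** A release $M$ is $(\epsilon,\delta)$-DP if $\mathbb P[M(A)\in O]\le e^\epsilon\,\mathbb P[M(A')\in O]+\delta$ for all adjacent $A,A'$ and all events $O$.

**Definition 2.2 (Public and secret designs).** A protocol with budget $m$ is a randomized algorithm that reads at most $m$ entries of the table, possibly adaptively, and outputs $\hat U\in\mathbb R$. The *degree* of a party is the number of edges read that contain it.

- The protocol is private with *public design* if the pair formed by $\hat U$ and the set of edges read is DP.
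- It is private with *secret design* if $\hat U$ alone is DP.

The protocol of [2] has a public design.

## 3 Proposed protocols

**Threat model.** As in the hybrid model of [2], secure computations are ideal and reveal only their outputs. A secret design must be hidden from the adversary, including corrupted parties. We count kernel evaluations and do not analyze the cryptographic cost of this hiding.

**Main protocol.** Both of our protocols perform a noisy bisection. They differ in the design and in the scores.

> **Protocol 3.1.**
>
> **Input:** a design $E$, and scores $Q_t$, $t\in[0,1]$, that depend only on the entries in $E$ and change by at most 1 between adjacent tables.
>
> 1. *Computing phase.* Evaluate the kernel on $E$, keeping the values secret-shared. Set $[a,b]=[0,1]$.
> 2. *Aggregation phase,* repeated $L$ times. Let $t=(a+b)/2$ and reveal $Q_t(A)+\mathrm{Lap}(L/\epsilon)$. If this is positive, set $a=t$. Otherwise set $b=t$.
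> 3. Output $\hat U=a$.

**Protocol $\Pi_{\rm del}$.** Given an integer $D\ge1$, let $E$ be the multiset union of $D$ independent uniform partitions of $[n]$ into $k$-sets. Put $s=2\lceil\Gamma\rceil$. If $2ks>n$, output $1/2$.

Otherwise, for $|T|\le s$, let $U_{-T}$ be the average of $A_e$ over the edges of $E$ that avoid $T$. Run Protocol 3.1 with

$$Q_t(A)=\min\big\{|S| : U_{-T}\le t\text{ for all }T\supseteq S\text{ with }|T|\le s\big\}-s/2 .$$

Sets $S$ of size $s+1$ satisfy the condition vacuously.

**Protocol $\Pi_{\rm LP}$.** The parameters are an integer $d$ with $2\le d\le k$, and a power of four $q$ with

$$4^{k+2}\le q\le N/(16kL^2)^2. \tag{1}$$

Form $B=\lfloor n/(kq)\rfloor$ disjoint blocks of parties, and identify each block with $[k]\times\mathbb F_q$. Fix distinct $\omega_1,\dots,\omega_k\in\mathbb F_q$. The edges of a block are the sets $\{(l,\psi(\omega_l)):l\in[k]\}$, where $\psi$ ranges over the polynomials of degree less than $d$.

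A *face* is a subset of an edge, possibly empty. By interpolation, a face $J$ lies in exactly $\deg J=q^{\max\{d-|J|,0\}}$ edges of its block. Put

$$\tau=\lceil6(8L)^{k/2}\rceil,\qquad\lambda=2^{k+4}\tau q^{-(d+1)/2},\qquad w=\lambda\sqrt q/2 .$$

Fix a block, an integer $s\ge0$ and a center $\mu\in q^{-d}\mathbb Z\cap[0,1]$. We introduce a variable $z_I$ for each face $I$, and a variable $v_{e,I}$ for each edge $e$ and $I\subseteq e$. The constraints are:

- **(L1)** $z_\emptyset=1$, and $0\le z_I\le z_{I'}$ whenever $I'\subseteq I$.
- **(L2)** $\sum_{|I|=j}z_I\le s^j$ for $1\le j\le d$.
- **(L3)** $\sum_{I\subseteq e}(-1)^{|I|}(v_{e,I}-A_ez_I)=0$ for every edge $e$.
- **(L4)** $\big|\sum_{e\supseteq J}(v_{e,I}-\mu z_I)\big|\le\tau\sqrt{\deg J}\;z_I$ for all faces $I\subseteq J$.

In the intended solution, the entries involving at most $s$ parties are repaired so that the average over the edges through each face is close to $\mu$. Then $z_I$ indicates that all parties of $I$ were repaired, and $v_{e,I}$ is $z_I$ times the repaired entry.

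Let $\phi_s$ be the minimum of $q^{-d}\sum_ev_{e,\emptyset}$ over all centers and feasible points, or $+\infty$ if there are none. Write $\mathrm{clip}$ for truncation to $[-w,w]$. The block computes

$$F_t=\min_{s\ge0}\big\{\mathrm{clip}(\phi_s-t)+\lambda s\big\}.$$

Terms with $s>\sqrt q$ exceed $w$, so only $s\le\sqrt q$ matters. Run Protocol 3.1 with $Q_t=\lambda^{-1}\sum_{\rm blocks}F_t$. For rational kernel values, this takes polynomial time.

**Secret variants.** To exploit secrecy, we run either protocol on a hidden random subset of about $\max\{N,km/D\}$ parties, where $D$ is the maximum degree allowed. Appendix B.3 gives the parameters.

## 4 Properties

**Privacy and utility.** As in [2], we separate the sampling error from the error due to privacy. The next two propositions hold for all $0<\epsilon\le1$.

**Proposition 4.1.** *The protocol $\Pi_{\rm del}$ is $(\epsilon,0)$-DP with public design and has degrees at most $D$. For every profile $\xi$ and every instance in $\mathcal K(\xi)$,*

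$$\mathbb E(U_{f,E}-U_f)^2=O\Big(\frac1{nD}+\sum_{j=1}^k\frac{\xi_j^2}{n^j}\Big),\qquad \mathbb E(\hat U-U_{f,E})^2=\tilde O\Big(\frac1{n^2\epsilon^2}\Big(\frac1D+\sum_{j=1}^k\frac{\xi_j^2}{N^{j-1}}\Big)\Big).$$

**Proposition 4.2.** *Under (1), the protocol $\Pi_{\rm LP}$ is $(\epsilon,0)$-DP with public design and has degrees at most $q^{d-1}$. If $\xi_j^2\le q^{j-d}$ for all $j<d$, then for every instance in $\mathcal K(\xi)$,*

$$\mathbb E(U_{f,E}-U_f)^2=O\Big(\frac1{nq^{d-1}}\Big),\qquad\mathbb E(\hat U-U_{f,E})^2=\tilde O\Big(\frac1{n^2\epsilon^2q^{d-1}}\Big).$$

**Lower bounds.** In the two theorems below, assume

$$m\ge n,\qquad 1/n\le\epsilon\le1,\qquad0\le\delta\le\epsilon/\sqrt n. \tag{2}$$

**Theorem 4.3.** *Consider an $(\epsilon,\delta)$-DP protocol with budget $m$, and suppose that one of the following holds:*

*(a) its design is public, and $D=km/n$;*

*(b) its design is secret, and its degrees never exceed the integer $D\ge km/n$.*

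*Then for every profile $\xi$,*

$$\sup_{\mathcal K(\xi)}\mathbb E(\hat U-U_f)^2\ \ge\ c\Big(\frac1m+\frac1{n^2\epsilon^2D\log n}+\sum_{j=1}^k\frac{\xi_j^2}{N^j}\Big).$$

Case (a) places no restriction on the individual degrees.

**Optimal error.** Combining these bounds gives our main result.

**Theorem 4.4.** *In each of the cases (a) and (b), and for every profile $\xi$, the minimax MSE over $\mathcal K(\xi)$ is*

$$\tilde\Theta\Big(\frac1m+\frac1{ND}+\sum_{j=1}^k\frac{\xi_j^2}{N^j}\Big).$$

*It is attained with $\delta=0$ by a protocol that does not know $\xi$. If $\xi$ is known, and is either of the form $(\xi_1,1,\dots,1)$ or degeneracy of some order, the rate is also attained in polynomial time.*

## 5 Comparison

Table 1 considers degeneracy of order $d\ge2$. It omits logarithms and the non-private error $1/m+1/n^d$.

**Table 1.** Squared error due to privacy.

| Protocol | Design | Error |
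|---|---|---|
| Bell et al. [3], $k=2$ | public, balanced | $m/(n\epsilon)^2$ |
| Sinh and Ramon [2] | public, balanced | $1/(n\epsilon)^2$ |
| Chaudhuri et al. [5] | $m\gtrsim n^2$ | $1/(n^3\epsilon^2)+1/(n\epsilon)^4$ |
| Optimum | public | $1/(nm\epsilon^2)+1/(n\epsilon)^{2d}$ |
| Optimum | secret, degrees at most $D$ | $1/(Dn^2\epsilon^2)+1/(n\epsilon)^{2d}$ |
| Optimum | secret, unrestricted | $1/(n\epsilon)^{2d}$ |

**Mean squared error.** For $\xi_1=1$, Theorem 4.3 gives the lower bound $c/N$. The protocol of [2] is therefore optimal up to constants over all bounded kernels, even against secret and adaptive designs.

For degenerate kernels, its privacy error can be divided by the degree until the floor $1/N^d$ is reached. For example, take $k=d=4$, $\epsilon=1$ and $m=\binom n4$. The bounds of [2], [5] and Theorem 4.4 are then of order $n^{-2}$, $n^{-3}$ and $n^{-4}$.

**Balanced sampling.** The design of $\Pi_{\rm del}$ is regular, so balance loses at most logarithmic factors among public designs. On the other hand, the sampler $\mathsf{BalancedSamp}$ of [2] has degrees at most $\lceil km/n\rceil$. By Theorem 4.3(b), hiding its seed cannot beat the public rate by more than logarithmic factors, whatever estimator is used.

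An unbalanced secret design can do better when $\epsilon\ll n^{-1/2}$, which occurs when a privacy budget is split over many statistics. Take $k=d=2$, $\epsilon=n^{-3/4}$, and the budget $m=2n$ used in the experiments of [2]. Every public design and every balanced secret design has minimax MSE $\tilde\Omega(n^{-1/2})$. A secret design on about $\sqrt n$ parties achieves $\tilde O(n^{-1})$.

**Bias.** These gains require giving up unbiasedness. Suppose that an $(\epsilon,0)$-DP estimator is unbiased for the average of every table. Let $A$ be the zero table, and let $A'$ indicate the edges that meet a fixed set of $\lfloor1/\epsilon\rfloor$ parties. Group privacy gives

$$e\cdot\mathbb E_A|\hat U|\ge\mathbb E_{A'}|\hat U|\ge\frac1{2n\epsilon}.$$

The MSE is thus at least $c/(n\epsilon)^2$, even for the zero kernel.

## 6 Conclusion

We determined, up to polylogarithmic factors, the optimal private error obtainable from $m\ge n$ evaluations of a bounded kernel. Public designs are limited by their average degree and secret designs by their maximum degree.

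Three questions remain open: the exact logarithmic factors, a polynomial-time protocol for every profile when $k\ge3$, and the communication needed to attain these rates with secure computation.

## A Additional preliminaries

In the appendices we write $\theta=U_f$. The first lemma is a standard hypercontractive estimate.

**Lemma A.1.** *Let $F=\sum_Tg_T(x_T)$, where $T$ ranges over distinct subsets of $[n]$ of size at most $k$ and each $g_T$ is canonical. Put $V=\sum_T\|g_T\|_\infty^2$. Then $\mathbb EF^2\le V$, and $|F|\le eL^{k/2}\sqrt V$ with probability at least $1-e^{-L}$.*

*Proof.* For $p\ge2$ and $\mathbb E[Y\mid X]=0$, one has $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$ [17]. We claim that

$$\|F\|_p^2\le\sum_T(p-1)^{|T|}\|g_T\|_\infty^2 .$$

We use induction on $n$, the case $n=0$ being trivial. Let $Y$ collect the terms with $n\in T$, and let $X=F-Y$. Then $\mathbb E[Y\mid X]=0$. Apply the induction hypothesis to $X$, and to $Y$ for each fixed $x_n$. This proves the claim.

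Taking $p=2$ gives the first statement. Taking $p=L$ and using Markov's inequality gives the second. ∎

**Lemma A.2.** *For each fixed design, Protocol 3.1 is $(\epsilon,0)$-DP. Suppose that $[t^-,t^+]$ meets $[0,1]$, that $Q_t\ge\Gamma$ for $t<t^-$, and that $Q_t\le-\Gamma$ for $t>t^+$. Then $\hat U\in[t^--2^{-L},t^+]$ with probability at least $1-e^{-L}$.*

*Proof.* Privacy follows by composing $L$ Laplace mechanisms. With probability at least $1-Le^{-2L}$, every noise term is smaller than $\Gamma$ in absolute value. In that case the inequalities $a\le t^+$ and $b\ge t^-$ hold throughout. At the end, $b-a=2^{-L}$. ∎

In Appendices B.1 and B.2, the failure events have total probability $O(n^{-4k})$, and $2^{-L}\le n^{-4k}$. Both are negligible, since $\hat U\in[0,1]$ and the claimed privacy errors are at least $n^{-k-1}$.

## B Analysis of the protocols

### B.1 Proof of Proposition 4.1

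**Privacy.** Let $A$ and $A'$ differ at party $i$. If $S$ satisfies the condition defining $Q_t(A)$, then $S\cup\{i\}$ satisfies it for $A'$. Indeed, $U_{-T}$ is the same for both tables when $i\in T$. Hence $Q_t$ changes by at most 1, and Lemma A.2 applies.

**The effect of sampling.** Put $M=|E|=nD/k$ and $a_e=A_e-\theta$. For $S\subseteq[n]$, let $Z_S$ be the sum of $a_e$ over the edges of $E$ that meet $S$.

Condition on the data. In each partition, expose in turn the edge containing each vertex of $S$. This gives a Doob martingale for $Z_S$ with at most $|S|D$ steps.

Its increments are at most $2k$. To see this, let $e$ and $e'$ be two possible outcomes of a step. Swapping $e\setminus e'$ with $e'\setminus e$ is a bijection between their completions, and it changes at most $k$ edges.

Taking $S=[n]$ shows that $U_{f,E}$ has conditional variance $O(1/(nD))$. Its conditional mean is the complete U-statistic, whose variance is $\sum_j\binom kj^2\binom nj^{-1}\mathbb Eh_j^2$. This proves the first bound.

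**The effect of deleting parties.** If $2ks>n$, then $n\epsilon=O(L^2)$, and the term $j=k$ makes the second bound trivial. So assume that $\sigma=s/n\le1/(2k)$.

There are at most $e^{sL}$ sets of size at most $s$. By Azuma's inequality, with probability at least $1-2e^{-sL}$, all of them satisfy

$$\big|Z_S-\mathbb E[Z_S\mid x]\big|\le4ks\sqrt{DL}. \tag{3}$$

For a uniformly random edge $e$, put $W_J=\mathbb E_e\big[a_e\,\mathbb I[J\subseteq e]\big]$. Inclusion–exclusion and the Hoeffding decomposition give

$$\frac{\mathbb E[Z_S\mid x]}M=\sum_{J\subseteq S,\ 1\le|J|\le k}(-1)^{|J|+1}W_J,\qquad W_J=\sum_{T\neq\emptyset}\mathbb P_e[T\cup J\subseteq e]\,h_{|T|}(x_T).$$

Let $|J|=j$. There are at most $2^kn^u$ sets $T$ with $|T|=l$ and $|T\setminus J|=u$. Each has coefficient at most $(k/n)^{j+u}$, and necessarily $u\ge(l-j)_+$. By Lemma A.1 and a union bound, except with probability $O(n^ke^{-L})$, every $J$ satisfies

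$$|W_J|\le CL^{k/2}n^{-j}\sum_{l=1}^k\xi_l\,n^{-(l-j)_+/2}.$$

A set $S$ with $|S|\le s$ has at most $s^j$ subsets of size $j$. With $\gamma=\max\{\sigma,n^{-1/2}\}$, we have $\sigma^jn^{-(l-j)_+/2}\le\sigma\gamma^{l-1}$. Together with (3), this gives

$$\frac{|Z_S|}M\le C\sigma\Big(\sqrt{L/D}+L^{k/2}\sum_l\xi_l\gamma^{l-1}\Big)\qquad\text{for all }|S|\le s. \tag{4}$$

Let $M_S$ be the number of edges that avoid $S$. Then $M-M_S\le k\sigma M\le M/2$, and

$$M_S(U_{-S}-U_{f,E})=(M-M_S)(U_{f,E}-\theta)-Z_S .$$

It follows that

$$|U_{-S}-U_{f,E}|\le2k\sigma|U_{f,E}-\theta|+2|Z_S|/M. \tag{5}$$

**The effect of privacy noise.** Let $t^-$ and $t^+$ be the smallest and largest values of $U_{-T}$ over $|T|\le s$. Then $Q_t=s/2+1$ for $t<t^-$, and $Q_t=-s/2$ for $t>t^+$. So Lemma A.2 applies.

The second bound now follows from (4), (5) and the first bound, because $\sigma=\tilde O(1/(n\epsilon))$ and $\gamma=\tilde O(N^{-1/2})$. ∎

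### B.2 Proof of Proposition 4.2

We first consider a single block.

**Lemma B.1 (Sensitivity).** *For adjacent tables, $\phi_{s+1}(A')\le\phi_s(A)$. Consequently, $|F_t(A)-F_t(A')|\le\lambda$.*

*Proof.* Let the tables differ at party $i$, and let $(z,v)$ be feasible for $(A,s,\mu)$. Define

$$z'_I=z_{I\setminus\{i\}},\qquad v'_{e,I}=v_{e,I\setminus\{i\}} .$$

The objective is unchanged. We check feasibility for $(A',s+1,\mu)$.

- (L1) is inherited.
- The sum in (L2) is at most $s^j+s^{j-1}\le(s+1)^j$, where $s^0=1$.
- (L3) is unchanged if $i\notin e$. If $i\in e$, the terms for $I$ and $I\cup\{i\}$ cancel, whatever the value of $A'_e$.
- (L4) for $(I,J)$ is the old constraint for $(I\setminus\{i\},J)$.

Shifting $s$ by one in the definition of $F_t$ gives $F_t(A')\le F_t(A)+\lambda$. The reverse inequality follows by symmetry. ∎

Each party lies in at most one block, so privacy follows from Lemma A.2.

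Call a block *good* if every face $J$ satisfies

$$\Big|\sum_{e\supseteq J}(A_e-\theta)\Big|\le\frac\tau2\sqrt{\deg J}.$$

**Lemma B.2 (Correctness).** *If a block is good and $U$ is the average of its entries, then $F_t=\mathrm{clip}(U-t)$ for all $t$.*

*Proof.* Choose a center $\mu$ within $q^{-d}$ of $\theta$. Set $z_\emptyset=1$ and $v_{e,\emptyset}=A_e$, and set all other variables to zero. This point is feasible for $s=0$, so $\phi_0\le U$.

Now take any center and any feasible point with $s\le\sqrt q$, and let $p$ be its objective value. We show that $|p-U|\le\lambda s$. Put

$$\Sigma_1=\sum_{I\ne\emptyset}z_I\sqrt{\deg I},\qquad\Sigma_2=\sum_{I\ne\emptyset}z_I\deg I .$$

Every face of size at least $d$ contains a face of size $d$, and each face of size $d$ lies in at most $2^k$ faces. By (L1) and (L2),

$$\Sigma_1\le\sum_{1\le j<d}s^jq^{(d-j)/2}+2^ks^d\le2^{k+1}s\,q^{(d-1)/2}.$$

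Since $\sqrt q\ge2^{k+2}$, we also have $\Sigma_2\le q^{(d-1)/2}\Sigma_1\le q^d/2$.

Summing (L3) over the edges gives

$$q^d(p-U)=-\sum_{I\ne\emptyset}(-1)^{|I|}\sum_{e\supseteq I}\big[(v_{e,I}-\mu z_I)-z_I(A_e-\theta)+z_I(\mu-\theta)\big].$$

By (L4) with $J=I$, and by goodness,

$$q^d|p-U|\le\tfrac32\tau\Sigma_1+|\mu-\theta|\,\Sigma_2 .$$

The same two properties, applied to the empty face, give $|\mu-\theta|\le\frac32\tau q^{-d/2}+|p-U|$. Therefore

$$q^d|p-U|\le3\tau\Sigma_1+\tfrac12q^d|p-U|,$$

and so $|p-U|\le6\tau\Sigma_1q^{-d}\le\lambda s$.

Thus $\phi_0=U$, and $\phi_s\ge U-\lambda s$ for $s\le\sqrt q$. Since clipping is nondecreasing and 1-Lipschitz, the minimum defining $F_t$ is attained at $s=0$. ∎

**The effect of sampling.** For a face $J$,

$$\sum_{e\supseteq J}(A_e-\theta)=\sum_T\deg(T\cup J)\,h_{|T|}(x_T),$$

where $T$ ranges over the nonempty sets such that $T\cup J$ is a face. The hypothesis on $\xi$ gives $\xi_{|T|}^2\deg T\le1$ for every nonempty face $T$. Hence

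$$\sum_T\deg(T\cup J)^2\|h_{|T|}\|_\infty^2=\sum_{e\supseteq J}\ \sum_{\emptyset\ne T\subseteq e}\deg(T\cup J)\|h_{|T|}\|_\infty^2\le8^k\deg J .$$

By Lemma A.1, all blocks are good except with probability $O(n^ke^{-L})$. Taking $J=\emptyset$ and using independence of the blocks gives $\mathbb E(U_{f,E}-\theta)^2\le8^k/(Bq^d)$. Since $B\ge n/(2kq)$, this is the first bound.

**The effect of privacy noise.** Suppose that all blocks are good. Every block average is then within $w/4$ of $\theta$, and so within $w/2$ of $U_{f,E}$. By Lemma B.2, $Q_t$ is nonincreasing in $t$, and

$$Q_t=B(U_{f,E}-t)/\lambda\qquad\text{whenever }|t-U_{f,E}|\le w/2 .$$

Condition (1) gives $\Gamma\le B\sqrt q/4$, that is, $\lambda\Gamma/B\le w/2$. Lemma A.2 therefore applies with $t^\pm=U_{f,E}\pm\lambda\Gamma/B$. Finally, $(\lambda\Gamma/B)^2=\tilde O(1/(n^2\epsilon^2q^{d-1}))$. ∎

### B.3 Proof of Theorem 4.4

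The lower bounds follow from Theorem 4.3, since $nD\ge m$ implies $1/(ND)\le1/m+1/(n^2\epsilon^2D)$.

**Public designs.** For an integer $D\ge1$, the protocol $\Pi_{\rm del}$ reads at most $nD/k$ entries. By Proposition 4.1, its MSE is

$$\tilde O\Big(\frac1{ND}+\sum_j\frac{\xi_j^2}{N^j}\Big). \tag{6}$$

For case (a), run it with degree $\lfloor km/n\rfloor$.

**Polynomial time.** We obtain (6) from $\Pi_{\rm LP}$, again with degrees at most $D$.

- For degeneracy of order $d\ge2$, put $q^*=\min\{D^{1/(d-1)},\,N/(16kL^2)^2\}$.
- For the profile $(\xi_1,1,\dots,1)$, put $d=2$ and $q^*=\min\{D,\,\xi_1^{-2},\,N/(16kL^2)^2\}$.

If $q^*\ge4^{k+2}$, let $q$ be the largest power of four not exceeding $q^*$. Proposition 4.2 gives MSE $\tilde O(1/(Nq^{d-1}))$, which is within (6).

Otherwise, the expression in (6) is $\tilde\Omega(1/N)$. In that case the Laplace mechanism on a single partition suffices, since its MSE is $O(1/N)$.

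**Secret designs.** Let $X=\max\{N,km/D,k\}$, which is at most $n$. Put

$$n'=k\lfloor X/k\rfloor,\qquad D'=\min\{D,\lfloor km/n'\rfloor\},\qquad\epsilon'=\min\{1,\epsilon n/(2n')\}.$$

Run a protocol satisfying (6), with parameters $(n',D',\epsilon')$, on a uniformly random list of $n'$ distinct parties. It reads at most $m$ entries and has degrees at most $D$.

Under replacement adjacency, sampling $n'$ of $n$ records without replacement turns $\epsilon'$-DP into $\ln(1+\frac{n'}n(e^{\epsilon'}-1))$-DP [18]. This parameter is at most $2\epsilon'n'/n\le\epsilon$.

We have $X/2\le n'\le X$, $D'\ge km/(2n')$ and $N'=\min\{n',(n'\epsilon')^2\}\ge N/4$. Since $N\ge1$,

$$\frac1{N'D'}\le\frac{8X}{kNm}=O\Big(\frac1m+\frac1{ND}\Big).$$

Substituting these bounds in (6) proves case (b). ∎

## C Proof of Theorem 4.3

Clipping the output preserves privacy and does not increase the error, so assume $\hat U\in[0,1]$. We use the two-point method. If two instances have targets $\alpha$ apart and output laws at total variation distance at most $1/2$, then one of them has MSE at least $\alpha^2/8$. It suffices to obtain each term of the bound separately.

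### C.1 The effect of a finite sample and a finite budget

**Lemma C.1 (Coin tables).** *Let $j\in[k]$, and let $(g_J)_{J\in C^n_j}$ be independent Bernoulli$(p)$ variables. Put*

$$A_e=\xi_j\binom kj^{-1}\sum_{J\subseteq e,\ |J|=j}g_J .$$

*The law of $A$ is a total variation limit of the laws of tables of instances in $\mathcal K(\xi)$ with $U_f=\xi_jp$.*

*Proof.* Let a record consist of a uniform label $a\in[H]$ and independent uniform values $r(\Lambda)\in\mathbb R/\mathbb Z$, one for each multiset $\Lambda$ of $j$ labels. For $j$ records whose labels form $\Lambda$, define

$$g=\mathbb I\Big[\sum_ir_i(\Lambda)\in[0,p)\Big].$$

Let $f$ be $\xi_j$ times the average of $g$ over the $j$-subsets of its arguments.

Given any $j-1$ of its arguments, $g$ has mean $p$. Thus $h_j=\xi_j(g-p)/\binom kj$, and the other projections vanish. If the $n$ labels are distinct, different sets $J$ use different coordinates of the $r_i$, so the values of $g$ are independent. Now let $H\to\infty$. ∎

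We may therefore treat coin tables as instances. Compare $p=1/2$ with $p=1/2+\alpha$, and suppose the protocol observes at most $T$ coins, possibly adaptively. The chain rule and Pinsker's inequality bound the total variation distance by $\alpha\sqrt{2T}$. Take $\alpha=1/(4\sqrt T)$.

With $j=k$ and $T=m$, this gives the term $c/m$. With any $j$ and $T=\binom nj$, it gives $c\,\xi_j^2/n^j$.

### C.2 The effect of a rare subpopulation

Let $\sigma=1/(4n\epsilon)$, and consider the kernel on $\{0,1\}^k$ given by

$$f(x)=\frac12+\frac{\xi_j}2\binom kj^{-1}\sum_{|J|=j}\ \prod_{i\in J}(x_i-\sigma).$$

Under Bernoulli$(\sigma)$ records, $U_f=1/2$ and only $h_j$ can be nonzero. Under the point mass at 0, $U_f=1/2+\xi_j(-\sigma)^j/2$ and all projections vanish almost surely. Both instances lie in $\mathcal K(\xi)$.

The two datasets differ in $n\sigma$ records on average. Changing one record moves the output law by at most $\epsilon+\delta\le2\epsilon$ in total variation. The output laws are therefore within $1/2$, which gives the bound $c\,\xi_j^2/(n\epsilon)^{2j}$. Together with Appendix C.1, we obtain $c\,\xi_j^2/N^j$.

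### C.3 The effect of the degrees

Fix a party $i$ and $p\in[1/2,3/4]$. Under $\mathbb P_u$, let the entries of the table be independent bits, with mean $p+u$ on the edges containing $i$ and mean $p$ on the others. For $u\ne0$ these tables need not come from $\mathcal K(\xi)$, but privacy still applies to them.

**Lemma C.2 (Influence of one party).** *Let $K\ge1$ be an integer. Let $\mathcal O$ be an event determined by the private release, on which party $i$ has degree at most $K$. Then $g(u)=\mathbb P_u[\mathcal O]$ satisfies*

$$|g'(0)|\le10\sqrt{KL}\,\big(2\epsilon g(0)+\delta+2^{-L}\big).$$

*Proof.* The tables under $\mathbb P_u$ and $\mathbb P_0$ can be coupled so that they are adjacent. Privacy therefore gives

$$|g(u)-g(0)|\le2\epsilon g(0)+\delta\qquad\text{for }|u|\le1/4. \tag{7}$$

If $e$ is the $r$-th distinct edge containing $i$ that the protocol reads, put $Y_r=(A_e-p)/(p(1-p))$. If there is no such edge, put $Y_r=0$. Under $\mathbb P_0$, the $Y_r$ are martingale differences with conditional variances at most 6.

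On $\mathcal O$, the likelihood ratio of the execution is $\prod_{r\le K}(1+uY_r)$. Hence

$$g(u)=\sum_{j=0}^Kg_ju^j,\qquad g_j=\mathbb E_0\big[\mathbb I[\mathcal O]\,S_{j,K}\big],$$

where $S_{j,r}$ is the $j$-th elementary symmetric polynomial in $Y_1,\dots,Y_r$.

In the recursion $S_{j,r}=S_{j,r-1}+Y_rS_{j-1,r-1}$, the two terms are orthogonal. By induction, $\mathbb E_0S_{j,K}^2\le6^j\binom Kj$. Therefore $|g_j|\le(6eK/j)^{j/2}$ for $j\ge1$.

Put $R=\min\{K,L\}$ and $b=\frac1{10}\sqrt{R/K}$. For $j>R$,

$$|g_j|b^j\le(6e/100)^{j/2}\le2^{-j}.$$

The terms of degree greater than $R$ are thus either absent, or total at most $2^{-L}$ on $[-b,b]$. By (7), the polynomial $\psi(u)=\sum_{j=1}^Rg_ju^j$ is bounded by $2\epsilon g(0)+\delta+2^{-L}$ on $[-b,b]$.

Bernstein's inequality for polynomials of degree at most $R$ states that $|\psi'(0)|\le(R/b)\max_{[-b,b]}|\psi|$. Since $\psi'(0)=g'(0)$ and $R/b\le10\sqrt{KL}$, the lemma follows. ∎

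Fix a measurable set $O$. Let $G(p)=\mathbb P[\hat U\in O]$ when all entries are independent Bernoulli$(p)$. Let $G_i(u)$ be the same probability when the means of the edges containing $i$ are shifted by $u$. Each edge contains $k$ parties, so the chain rule gives

$$kG'(p)=\sum_{i=1}^nG_i'(0).$$

We claim that, in both cases of the theorem,

$$|G'(p)|\le Cn\epsilon\sqrt{DL}\qquad\text{for }p\in[1/2,3/4]. \tag{8}$$

We use the bound $\delta+2^{-L}\le2\epsilon/\sqrt n$, which follows from (2).

**Secret designs.** Apply Lemma C.2 to each party, with $\mathcal O=\{\hat U\in O\}$ and $K=D$. Summing over the parties gives (8).

**Public designs.** The degree $d_i$ of party $i$ is now determined by the release. We may therefore apply Lemma C.2, with $K=2^l$, to each of the events

$$\{\hat U\in O,\ 2^{l-1}<d_i\le2^l\},\qquad0\le l\le\lceil\log_2m\rceil .$$

The probability of the remaining event $\{\hat U\in O,\ d_i=0\}$ does not depend on $u$. Summing over $l$ gives

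$$|G_i'(0)|\le C\sqrt L\,\Big(\epsilon\,\mathbb E\sqrt{d_i}+\epsilon\sqrt{m/n}\Big).$$

For every $i$, the expectation is under the same i.i.d. Bernoulli$(p)$ table. In every execution $\sum_id_i\le km$, so $\sum_i\sqrt{d_i}\le\sqrt{knm}=n\sqrt D$. This gives (8).

**Conclusion.** Take $\alpha=c/(n\epsilon\sqrt{DL})$ with $c$ small enough. Then $\alpha\le1/4$, and integrating (8) shows that the output laws at $p=1/2$ and $p=1/2+\alpha$ are within $1/2$ in total variation.

These two tables are coin tables with $j=k$, and their targets differ by $\alpha$. The two-point method gives an MSE of at least $c/(n^2\epsilon^2D\log n)$, which completes the proof of Theorem 4.3. ∎
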